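\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[linesnumbered,boxruled,lined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb R}

\title{Concordant Lipschitz Minimization without a Step Radius:\\ The Exponents $2/3$ and $3/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is $\beta$-concordant Lipschitz if the error of its linearized gradient along a step $d$ is at most $\beta\, d^T\nabla^2 f(x)d$, for all steps up to some radius. Let $R$ bound the norm of a minimizer and let $\kappa=\beta R\ge1$. The complexity bound of the homotopy HSODM of He et al.\ grows linearly in $\kappa$, and known accelerated methods lower this to $\kappa^{2/3}$ up to logarithms. The examples that motivate the condition satisfy it in two stronger forms: \emph{globally}, with no radius, and \emph{uniformly}, with no radius and with the Hessian in the bound taken at an arbitrary point. We determine the exponent of $\kappa$ for both, in the second-order oracle model with unrestricted dimension. Under the global condition, every randomized method needs $\Omega(\kappa^{2/3}/\log^{8/3}\kappa)$ calls to halve the initial optimality gap, so removing the radius does not improve the exponent. Under the uniform condition, a homotopy method that knows $\beta$ and $R$ reduces the gradient norm by a factor $\epsilon$ in $O(\kappa^{3/7}\log(2/\epsilon))$ calls, and every randomized method needs $\Omega(\kappa^{3/7})$ calls when $\epsilon\le\kappa^{-1/2}$.
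\end{abstract}

\section{Introduction}

Newton-type methods for $\min_{x\in\real^n} f(x)$ can converge linearly from any starting point, with no strong convexity, if the Hessian controls its own variation. One condition of this kind is the concordant Lipschitz condition of Ye \cite{ye,ly}:
\begin{equation}\label{eq.cl}
\|\nabla f(x+d)-\nabla f(x)-\nabla^2 f(x)d\|\le \beta\, d^T\nabla^2 f(x)d\qquad\text{whenever }\|d\|\le d_{\max}.
\end{equation}
He et al.\ \cite{hsodf} build their homotopy homogeneous second-order descent method (homotopy HSODM) on \eqref{eq.cl}. It follows the minimizers of $f+\frac\mu2\|\cdot\|^2$ and solves at most two eigenvalue problems, called generalized homogeneous models (GHMs), for each $\mu$. If a minimizer has norm at most $R$, it needs $O((1+\beta)(1+R))$ GHMs times a logarithmic factor \cite[Theorem 4.1]{hsodf}. We ask how far the dependence on the scale-free quantity $\kappa:=\beta R$ can be improved.

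Part of the answer is known. For $f\in C^3$, letting $d\to0$ in \eqref{eq.cl} shows that $f$ is quasi-self-concordant \cite{bach} with parameter $2\beta$. Such functions can be minimized with $\tilde O(\kappa^{2/3})$ second-order oracle calls \cite{ball,doikov}, where $\tilde O$ hides logarithms. This reduction uses only infinitesimal steps, whereas the examples in \cite[Appendix E]{hsodf} satisfy much more. They obey \eqref{eq.cl} with $d_{\max}=\infty$, which we call the \emph{global} condition. They still obey it when the Hessian on the right is evaluated at any other point, which we call the \emph{uniform} condition. For both classes, the results we know of leave the optimal exponent of $\kappa$ anywhere between $2/7$ and $2/3$. We show that it is $2/3$ for the first and $3/7$ for the second.

\paragraph{Connections to prior works}
Linear rates under Hessian stability or quasi-self-concordance appear in \cite{ksj,ball,doikov}. Carmon et al.\ \cite{ball} prove that the exponent $2/3$ is optimal for a ball optimization oracle. That bound uses a nonsmooth function and does not apply to the classes above. The closest lower bound that does apply is due to Arjevani, Shamir and Shiff \cite{ass}. They show that deterministic methods need $\Omega((MR/\sigma)^{2/7})$ calls to minimize $\sigma$-strongly convex functions with $M$-Lipschitz Hessian to high accuracy. These functions satisfy the uniform condition with $\beta=M/(2\sigma)$.

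We borrow several tools. Our algorithm calls the optimal second-order method of Kovalev and Gasnikov \cite{kg}, which refines \cite{ms}. It restarts that method as in \cite{ass} and regularizes to obtain small gradients as in \cite{small}. Acceleration in the norm of a fixed Hessian is also used in \cite{ball}. Our first hard function modifies the truncated cubic chain of \cite{ass}. The second is a new smoothing of Nemirovski's maximum of shifted coordinates \cite{ny}, of which other smoothings appear in \cite{ah,gkns}. Hiding a chain by a random rotation follows \cite{ws,cdhs}.

\paragraph{Contributions}
Table \ref{tab} lists the results. The lower bounds hold for large $\kappa$, in high dimension, for all randomized methods.

Under the uniform condition, we give a homotopy method with complexity $O(\kappa^{3/7}\log(2/\epsilon))$ when $\beta$ and $R$ are known (Section \ref{sec.upper}). It rests on one estimate: near the homotopy path, the current Hessian overstates the average curvature toward the next center by a factor of only $O(\sqrt\kappa)$. We then show that the exponent $3/7$ cannot be lowered (Section \ref{sec.chain}). The proof uses a chain whose links are invisible in the Hessian until they are stretched, yet supply enough curvature at every point.

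Under the global condition, we prove a lower bound of $\Omega(\kappa^{2/3}/\log^{8/3}\kappa)$ (Section \ref{sec.tree}). It therefore holds under \eqref{eq.cl} for every $d_{\max}\in(0,\infty]$. The difficulty is that the Hessian at each point must account for all kinks of the function, however distant, without revealing their directions. We resolve this with a binary tree of smooth maxima on nested random subspaces.

\begin{table}[h]
\centering\small
\caption{Dependence on $\kappa$ of the number of oracle calls, with logarithms omitted.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Condition & Homotopy HSODM \cite{hsodf} & Upper \cite{ball,doikov} & Lower \cite{ass} & This paper\\
\midrule
Global & $\kappa$ & $\kappa^{2/3}$ & $\kappa^{2/7}$ & lower bound $\kappa^{2/3}$\\
Uniform & $\kappa$ & $\kappa^{2/3}$ & $\kappa^{2/7}$ & upper and lower bound $\kappa^{3/7}$\\
\bottomrule
\end{tabular}
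\end{table}

\paragraph{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norms it induces, and $\|d\|_G^2=d^TGd$ for $G\succ0$. The minimum of $f$ is $f^*$. For a $C^2$ function $h$ we write
\[
E_h(x,d)=\nabla h(x+d)-\nabla h(x)-\nabla^2h(x)d,\qquad Q_h(x,d)=d^T\nabla^2h(x)d .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$, and we use $\zeta=1-\psi'$ as a cutoff.

\section{The Concordant Lipschitz Conditions}

\subsection{Two conditions without a step radius}

\begin{definition}
A function $f\in C^2(\real^n)$ is \emph{globally $\beta$-concordant Lipschitz}, where $\beta>0$, if
\begin{equation}\label{eq.global}
\|E_f(x,d)\|\le\beta\,Q_f(x,d)\qquad\text{for all }x,d\in\real^n .
\end{equation}
It is \emph{uniformly $\beta$-concordant Lipschitz} if
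\begin{equation}\label{eq.uniform}
\|E_f(x,d)\|\le\beta\,Q_f(z,d)\qquad\text{for all }x,z,d\in\real^n .
\end{equation}
\end{definition}

Clearly \eqref{eq.uniform} implies \eqref{eq.global}, and \eqref{eq.global} implies convexity. For functions defined on the whole space, the constructions of \cite[Appendix E]{hsodf}, including the one for regularized logistic regression, yield the stronger condition with no loss in the constant.

\begin{lemma}\label{lem.calculus}
If $\phi$ is $\sigma$-strongly convex with $M$-Lipschitz Hessian, then $f(x)=\phi(Ax-b)$ satisfies \eqref{eq.uniform} with $\beta=M\|A\|/(2\sigma)$. Each of \eqref{eq.global} and \eqref{eq.uniform} is preserved, with the same $\beta$, under sums, positive multiples and addition of convex quadratics. The substitution $x\mapsto Ax-b$ multiplies $\beta$ by at most $\|A\|$.
\end{lemma}
\begin{proof}
For the first claim, $\|E_f(x,d)\|\le\frac M2\|A\|\|Ad\|^2$ and $Q_f(z,d)\ge\sigma\|Ad\|^2$. The second holds because $E_f$ and $Q_f$ are linear in $f$, and $E_f=0$ for quadratics. For $f(x)=h(Ax-b)$ we have $E_f(x,d)=A^TE_h(Ax-b,Ad)$ and $Q_f(z,d)=Q_h(Az-b,Ad)$, which gives the third.
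\end{proof}

\begin{remark}
The three conditions are distinct. The function $\log(1+e^x)$ satisfies \eqref{eq.cl} for each finite radius. It violates \eqref{eq.global} for every $\beta$, as $x=-s$, $d=2s$ with $s\to\infty$ shows. A primitive of $\arctan$ satisfies \eqref{eq.global}, by Lemma \ref{lem.scale} below with $r(x)=\sqrt{1+x^2}$. It violates \eqref{eq.uniform} because its curvature tends to zero. Even when a function satisfies all three conditions, its best constants for them may be very different.
\end{remark}

\subsection{The oracle model}\label{sec.model}

An algorithm knows $n$, $\beta$ and $R$, and that $f$ has a minimizer of norm at most $R$. It generates points $x^1,x^2,\dots$, the last of which is its output. Each $x^k$ is a measurable function of a random seed and of $(f,\nabla f,\nabla^2f)$ at the earlier points. Only oracle calls are counted, so the algorithm may solve any number of GHMs or linear systems between calls.

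Our lower bounds show that the generated points satisfy
\begin{equation}\label{eq.poor}
f(x)-f^*\ge\tfrac12\,(f(0)-f^*)>0\qquad\text{and}\qquad\|\nabla f(x)\|>\kappa^{-1/2}\|\nabla f(0)\| .
\end{equation}
Both proofs use two standard observations.

\emph{Scaling.} Suppose $f$ has constant $\beta_0$ and a minimizer of norm at most $R_0$, with $\beta_0R_0\le\kappa$. Then $x\mapsto f(\beta x/\beta_0)$ has constant $\beta$ and a minimizer of norm at most $R$. This change of variables preserves \eqref{eq.poor}.

\emph{Simulation.} Given functions $f^1,\dots,f^N$, let $\tilde x^1,\dots,\tilde x^N$ be the points generated when the $k$-th call is answered with $f^k$. If $f=f^k$ near $\tilde x^k$ for every $k$, then by induction the run on $f$ with the same seed generates the same points.

\section{A Homotopy Method for the Uniform Condition}\label{sec.upper}

In this section $f$ satisfies \eqref{eq.uniform}, $\kappa\ge1$ and $\nabla f(0)\ne0$.

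\subsection{Overview of the method}

Let $f_\mu=f+\frac\mu2\|\cdot\|^2$ and let $x_\mu$ be its minimizer. Then $f_\mu$ satisfies \eqref{eq.uniform}, and comparing $x_\mu$ with a minimizer of $f$ gives $\|x_\mu\|\le R$. We follow the same path $\{x_\mu\}$ as \cite{hsodf}, but halve $\mu$ at each outer iteration. To return to the path we use the following result.

\begin{theorem}[{\cite[Theorem 5]{kg}}]\label{thm.kg}
Let $F$ be convex with $L$-Lipschitz Hessian. Given $L$, $s$, $\varepsilon>0$ and a point within distance $s$ of a minimizer, a deterministic method finds $y$ with $F(y)-F^*\le\varepsilon$ in $O(1+(Ls^3/\varepsilon)^{2/7})$ oracle calls.
\end{theorem}

We need a stronger guarantee than a small function gap. It is available at the same cost, as we show in Appendix \ref{app.upper}.

\begin{lemma}[Centering]\label{lem.center}
Let $G\succ0$. Let $F$ be convex, with a Hessian that is $L$-Lipschitz for the norm $\|\cdot\|_G$ and a minimizer $x_F$ such that $\|x-x_F\|_G\le D$. For any $\Gamma>0$, a deterministic procedure $\mathtt{Center}(F,x,G,L,D,\Gamma)$ finds $y$ with $\nabla F(y)^T(y-x_F)\le\Gamma$ in $O(1+(LD^3/\Gamma)^{2/7})$ oracle calls.
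\end{lemma}

Algorithm \ref{alg} calls this procedure in a norm that is rebuilt from the current Hessian each time.

\begin{algorithm}[h]
\caption{Homotopy method with a variable metric}\label{alg}
Set $x_0=0$ and $\mu_0=\|\nabla f(0)\|/R$\;
\For{$k=1,\dots,K$}{
Set $\mu=\mu_k=\mu_{k-1}/2$, \ $F=f_\mu$, \ $x=x_{k-1}$, \ $r=4R$\;
\While{$\beta r>1/4$}{
Set $\theta=\mu\sqrt{\beta r}$ and $G=I+\nabla^2F(x)/\theta$\;
Replace $x$ by $\mathtt{Center}(F,x,G,2\beta\theta,\sqrt5\,r,\mu r^2/4)$, and then $r$ by $r/2$\;
}
Set $x_k=x-\nabla^2F(x)^{-1}\nabla F(x)$\;
}
\end{algorithm}

\subsection{Convergence analysis}

We first turn \eqref{eq.uniform} into a bound on the variation of the Hessian.

\begin{lemma}\label{lem.var}
If $F$ satisfies \eqref{eq.uniform}, then $|Q_F(y,d)-Q_F(y',d)|\le2\beta\|y-y'\|\,Q_F(z,d)$ for all $y,y',z,d$.
\end{lemma}
\begin{proof}
The function $y\mapsto t^{-2}(F(y+td)+F(y-td)-2F(y))$ has gradient $t^{-2}(E_F(y,td)+E_F(y,-td))$. It is therefore Lipschitz with constant $2\beta Q_F(z,d)$. Let $t\to0$.
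\end{proof}

The next estimate is responsible for the exponent $3/7$.

\begin{lemma}\label{lem.sqrt}
Let $F$ satisfy \eqref{eq.uniform} and have a minimizer $x_F$. With $e=x-x_F$,
\[
Q_F(x,e)\le2\max\{1,\sqrt{\beta\|e\|}\}\,\nabla F(x)^Te .
\]
\end{lemma}
\begin{proof}
Assume $e\neq0$. Put $q(t)=Q_F(x-te,e)\ge0$ and $\Gamma=\nabla F(x)^Te=\int_0^1q$. Some point $z$ of the segment has $Q_F(z,e)\le\Gamma$. By Lemma \ref{lem.var} with this $z$, the function $q$ is Lipschitz with constant $2\beta\|e\|\Gamma$. For $\tau\in(0,1]$ we get
\[
\Gamma\ge\int_0^\tau q\ge\tau q(0)-\beta\|e\|\Gamma\tau^2 .
\]
Take $\tau=\min\{1,(\beta\|e\|)^{-1/2}\}$.
\end{proof}

\begin{lemma}[One outer iteration]\label{lem.outer}
If $\|\nabla f_{\mu_{k-1}}(x_{k-1})\|\le\mu_{k-1}R$, then iteration $k$ makes $O(\kappa^{3/7})$ oracle calls and $\|\nabla f_{\mu_k}(x_k)\|\le\mu_kR$.
\end{lemma}
\begin{proof}
Write $e=x-x_\mu$. We claim that at every test of the while loop
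\begin{equation}\label{eq.inv}
\nabla F(x)^Te\le\mu r^2 .
\end{equation}
By strong convexity, \eqref{eq.inv} implies $\|e\|\le r$.

The hypothesis gives $\|x_{k-1}-x_{\mu_{k-1}}\|\le R$, so $\|x_{k-1}\|\le2R$ and $\|\nabla F(x_{k-1})\|\le2\mu R+2\mu R$. Since $\nabla F(x)^Te\le\|\nabla F(x)\|^2/\mu$, the claim holds at the first test.

Suppose \eqref{eq.inv} holds and $\beta r>1/4$. Lemma \ref{lem.sqrt} gives $Q_F(x,e)\le4\sqrt{\beta r}\,\mu r^2=4\theta r^2$, so $\|e\|_G^2\le5r^2$. Lemma \ref{lem.var} with $z=x$ gives
\[
|Q_F(y,d)-Q_F(y',d)|\le2\beta\theta\,\|y-y'\|_G\|d\|_G^2 .
\]
Thus the call to $\mathtt{Center}$ is valid, and it establishes \eqref{eq.inv} for $r/2$. In this call $LD^3/\Gamma=8\cdot5^{3/2}(\beta r)^{3/2}$, so the cost is $O((\beta r)^{3/7})$. The sum over $r=4R,2R,\dots$ is $O(\kappa^{3/7})$.

When the loop ends, $\beta r\le1/4$, and Lemma \ref{lem.sqrt} gives $e^THe\le2\mu r^2$ for $H=\nabla^2F(x)\succeq\mu I$. Let $g=\nabla F(x)$. Condition \eqref{eq.global} with $d=-e$ reads $\|g-He\|\le\beta e^THe$. Hence
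\[
\|g\|_{H^{-1}}\le\sqrt{2\mu}\,r+2\beta\sqrt\mu\,r^2\le2\sqrt\mu\,r .
\]
Applying \eqref{eq.global} to the Newton step gives $\|\nabla F(x_k)\|\le\beta\|g\|_{H^{-1}}^2\le4\beta\mu r^2\le\mu/(4\beta)\le\mu R$.
\end{proof}

\begin{theorem}\label{thm.upper}
Let $f$ be uniformly $\beta$-concordant Lipschitz with a minimizer of norm at most $R$, and let $\kappa=\beta R\ge1$ and $\epsilon\in(0,1]$. Given $\beta$ and $R$, Algorithm \ref{alg} with $K=\lceil\log_2(3/\epsilon)\rceil$ makes $O(\kappa^{3/7}\log(2/\epsilon))$ oracle calls, and
\[
\|\nabla f(x_K)\|\le\epsilon\|\nabla f(0)\|,\qquad f(x_K)-f^*\le3\epsilon R\|\nabla f(0)\| .
\]
\end{theorem}
\begin{proof}
The hypothesis of Lemma \ref{lem.outer} holds for $k=1$, and so for all $k$. As in its proof, $\|x_K\|\le2R$. Therefore $\|\nabla f(x_K)\|\le3\mu_KR=3\cdot2^{-K}\|\nabla f(0)\|$. The second bound follows by convexity.
\end{proof}

\section{A Lower Bound for the Uniform Condition}\label{sec.chain}

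\subsection{Overview of the construction}

A chain of cubic links $|y_i-y_{i+1}|^3$ hides its later coordinates from the Hessian. To satisfy \eqref{eq.uniform} with a constant $\beta$, it needs curvature along each link. Adding $\frac12(y_i-y_{i+1})^2$ supplies this curvature but displays the whole chain in the Hessian. We cancel the off-diagonal entries near the origin by a term $w(y_i+y_{i+1})$. This term must become linear farther out, or it would keep the minimizer close to the origin. Its third derivative must then be dominated by the Hessian \emph{at every point}. We arrange this by also placing $w$ inside the cubic link.

Let $m$ be a large even integer and set
\[
T=m^6,\qquad\delta=m^5,\qquad\gamma=m^4,\qquad\lambda=m^{-7}.
\]
Define smooth convex functions $w$ on $\real$ and $\Phi$ on $[0,\infty)$, each with value and slope zero at the origin, by
\[
w''(t)=\zeta(|t|/\gamma),\qquad\Phi''(\xi)=(1-\zeta(\xi))\,\zeta(\xi/\delta^2)\,\xi^{-1/2}.
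\]
In particular $\Phi=0$ on $[0,1]$. The link and the chain are
\begin{align}
\ell(s,t)&=\tfrac12s^2+w(t)+\Phi\big(\tfrac12s^2+w(t)/\delta\big),\\
g(y)&=\sum_{i=1}^T\ell(y_i-y_{i+1},\,y_i+y_{i+1})+\frac\lambda2\|y\|^2-\delta^2y_1 .
\end{align}
Here and below, coordinate $T+1$ of a vector in $\real^T$ is read as zero.

\subsection{Properties of the chain}

We collect the estimates for one link. Their proof is in Appendix \ref{app.link}.

\begin{lemma}\label{lem.link}
At every point $(s,t)$, and for all $v=(a,b)$ and $v'$ in $\real^2$:
\begin{enumerate}[(a)]
\item $a^2\le D^2\ell[v,v]\le C\delta\|v\|^2$ and $D^2\ell[v,v]+\lambda b^2\ge|ab|/(3m)$;
\item $|D^3\ell[v,v,v']|\le C(a^2+b^2/\gamma)\|v'\|$;
\item $\ell(s,t)\ge\max\{0,\delta^2(s-2\delta)\}$, and $\ell(s,t)=\frac12(s^2+t^2)$ if $|s|,|t|\le1$.
\end{enumerate}
\end{lemma}

The product $ab$ in (a) telescopes along the chain. This gives a lower bound on the curvature that does not depend on the point. Put
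\[
\mathcal E(d)=\sum_{i=1}^T(d_i-d_{i+1})^2+\frac1m\|d\|_\infty^2 .
\]

\begin{lemma}\label{lem.chain}
For all $y,d,d'\in\real^T$ we have $\lambda I\preceq\nabla^2g(y)\preceq C\delta I$ and
\[
Q_g(y,d)\ge\mathcal E(d)/13,\qquad|D^3g(y)[d,d,d']|\le C\,\mathcal E(d)\|d'\| .
\]
\end{lemma}
\begin{proof}
Let $a_i=d_i-d_{i+1}$ and $b_i=d_i+d_{i+1}$. Lemma \ref{lem.link}(a) gives the bounds on $\nabla^2g$ and $Q_g(y,d)\ge\sum_ia_i^2$. Since $\sum_ib_i^2\le4\|d\|^2$ and $d_{T+1}=0$, it also gives
\[
4Q_g(y,d)\ge\frac1{3m}\sum_i|a_ib_i|=\frac1{3m}\sum_i|d_i^2-d_{i+1}^2|\ge\frac{\|d\|_\infty^2}{3m}.
\]
So $\mathcal E(d)\le13Q_g(y,d)$. By Lemma \ref{lem.link}(b) and the Cauchy--Schwarz inequality,
\[
|D^3g(y)[d,d,d']|\le C\Big(\sum_ia_i^2+\frac{\sqrt T}\gamma\|d\|_\infty^2\Big)\|d'\| ,
\]
and $\sqrt T/\gamma=1/m$.
\end{proof}

\begin{lemma}\label{lem.values}
The minimizer $y^*$ of $g$ satisfies $g(y^*)\le-T\delta^3/192$ and $\|y^*\|\le2m^{14}$. Moreover,
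\begin{equation}\label{eq.glow}
g(y)\ge\frac\lambda2\|y\|^2-2(k-1)\delta^3-\delta^2y_k\qquad(1\le k\le T+1).
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq.glow}, use $\ell\ge\delta^2(s-2\delta)$ on the first $k-1$ links and $\ell\ge0$ on the others. Taking $k=T+1$ and using $g(y^*)\le g(0)=0$ gives $\|y^*\|^2\le4T\delta^3/\lambda=4m^{28}$.

Let $K=T/64$ and $y_i=\delta\max\{K+1-i,0\}$. The links with $i>K$ vanish. The others have $s=\delta$ and $0\le t\le2K\delta$. Since $|w'|\le2\gamma$ and $\gamma T=\delta^2$, we get $w(t)\le\delta^3/16$. The argument of $\Phi$ is then at most $9\delta^2/16$, so $\Phi(\xi)\le\frac43\xi^{3/2}\le9\delta^3/16$. With $\delta\ge32$ and $\lambda=\delta/T^2$,
\[
g(y)\le K\delta^3\Big(\frac1{64}+\frac1{16}+\frac9{16}+\frac1{8192}-1\Big)\le-\frac{K\delta^3}3 .\qedhere
\]
\end{proof}

\subsection{Complexity analysis}

Let $h(y)=g(y)-\frac{4+\lambda}2\|y\|^2$ and $p(a,b)=\ell(a-b,a+b)-a^2-b^2$. Then
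\begin{equation}\label{eq.h}
h(y)=\sum_{i=1}^Tp(y_i,y_{i+1})-y_1^2-\delta^2y_1,\qquad p(a,b)=0\ \text{ if }|a|,|b|\le\tfrac12,
\end{equation}
where the second statement is Lemma \ref{lem.link}(c). Let $D=4m^{14}$. For $U\in\real^{n\times T}$ with orthonormal columns $u_1,\dots,u_T$, define
\begin{equation}\label{eq.fU}
f_U(x)=\frac{4+\lambda}2\|x\|^2+\zeta\Big(\frac{\|x\|^2}{D^2}\Big)h(U^Tx)+\lambda D^3\psi\Big(\frac{4\|x\|^2}{D^2}\Big).
\end{equation}
The cutoff makes distant queries uninformative, and the last term keeps the function convex. Appendix \ref{app.embed} verifies that they do no harm.

\begin{lemma}\label{lem.embed}
For all large $m$, the function $f_U$ is $\lambda$-strongly convex and satisfies \eqref{eq.uniform} with an absolute constant $\beta_0\ge1$. Its minimizer is $Uy^*$ and its minimum is $g(y^*)$. Moreover $f_U(x)\ge g(U^Tx)$ for $\|x\|\le D$, and $f_U(x)>0$ for $\|x\|\ge D$.
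\end{lemma}

\begin{theorem}\label{thm.uniform}
There are absolute constants $c,\kappa_0>0$ with the following property. Whenever $\kappa=\beta R\ge\kappa_0$, there are a dimension $n=\kappa^{O(1)}$ and a random $C^\infty$ function on $\real^n$ that is uniformly $\beta$-concordant Lipschitz and has a minimizer of norm at most $R$. For every randomized algorithm run on this function, with probability at least $9/10$, its first $c\,\kappa^{3/7}$ points all satisfy \eqref{eq.poor}.
\end{theorem}
\begin{proof}
Let $m$ be the largest even integer with $2\beta_0m^{14}\le\kappa$, so that $N=\lfloor T/768\rfloor\ge c\kappa^{3/7}$. Let $n=T+160D^2T^2$ and draw $U$ uniformly. By scaling, it suffices to treat $f_U$.

Define $f^k$ by \eqref{eq.fU}, keeping only the terms $i<k$ of the sum in \eqref{eq.h}. It depends only on $u_1,\dots,u_k$. Hence the simulated point $\tilde x^k$ of Section \ref{sec.model} is determined by the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Markov's inequality,
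\[
\Pr\big(\|\tilde x^k\|\le2D\text{ and }|u_i^T\tilde x^k|\ge\tfrac12\big)\le\frac{16D^2}{n-T}=\frac1{10T^2}.
\]
So with probability at least $9/10$, this happens for no pair with $k\le N$ and $k\le i\le T$. Assume that this is the case. Then $f_U=f^k$ near $\tilde x^k$. This follows from \eqref{eq.h} if $\|\tilde x^k\|\le2D$, and from the cutoff otherwise. The simulated points are therefore the true points $x^k$.

Let $k\le N$. If $\|x^k\|\le D$, then Lemma \ref{lem.embed} and \eqref{eq.glow} give
\[
f_U(x^k)\ge-2k\delta^3\ge-T\delta^3/384\ge f_U^*/2 .
\]
Otherwise $f_U(x^k)>0$. Since $f_U(0)=0$, the first part of \eqref{eq.poor} holds. By strong convexity,
\[
\|\nabla f_U(x^k)\|^2\ge2\lambda(f_U(x^k)-f_U^*)\ge m^{14}/192,\qquad\text{while}\quad\|\nabla f_U(0)\|=m^{10}.
\]
The ratio of the two gradient norms is at least $1/(14m^3)$, which exceeds $\kappa^{-1/2}$ for large $\kappa$.
\end{proof}

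Thus, for $\epsilon\le\kappa^{-1/2}$, Theorem \ref{thm.upper} is optimal up to the factor $\log(2/\epsilon)$.

\section{A Lower Bound for the Global Condition}\label{sec.tree}

\subsection{Overview of the construction}

We smooth a maximum of $T$ shifted linear functions by arranging them at the leaves of a binary tree. A node with $k$ leaves blends its two children over a width of at least about $k$, so its kink needs little curvature. That curvature comes from a radial term on a subspace that contains the subspaces of both children. Being radial, the term reveals nothing about the children. Its slope is of order $1/\sqrt k$, so it barely affects the optimal value.

Let $J\ge1$, $T=2^J$, $\alpha=1/(16J)$, $\theta=\alpha/(3\sqrt T)$ and $q=1+\lceil20T^2/\theta^2\rceil$. Take the complete binary tree with $T$ leaves, and call the children of an internal node $I$ the left child $I_0$ and the right child $I_1$.

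A node $I$ of height $j$ carries a subspace $S_I$ of dimension $q^j$, with orthogonal projector $\Pi_I$. The root carries $\real^n$, where $n=q^J$. The other subspaces are drawn one at a time in preorder, that is, depth first and left before right. Given the earlier ones, $S_{I_0}$ is a uniformly random subspace of $S_I$, and $S_{I_1}$ is a uniformly random subspace of $S_I\cap S_{I_0}^\perp$. For the $i$-th leaf from the left, we draw a uniform unit vector $u_i$ in the admissible space and take its span.

The smooth maximum is
\[
\sigma(a,b,r)=a+2r+r\,\psi(z),\qquad z=\frac{b-a}r,\quad r>0 .
\]
With $\omega=(-1,1,-z)$, its derivatives are
\begin{equation}\label{eq.sigma}
\nabla\sigma=\big(1-\psi'(z),\ \psi'(z),\ 2+\psi(z)-z\psi'(z)\big),\qquad\nabla^2\sigma=\frac{\psi''(z)}r\,\omega\omega^T .
\end{equation}
The third entry of $\nabla\sigma$ lies in $[0,2]$, so $\sigma$ is convex and nondecreasing in each argument. Also $\max\{a,b\}\le\sigma\le\max\{a,b\}+2r$, and $\sigma=a+2r$ when $b-a\le r$.

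The $i$-th leaf is assigned the function $x\mapsto-u_i^Tx$. For a node $I$ of height $j\ge1$, put $k=2^j$ and
\[
\rho_I(x)=\sqrt{k^2+\|\Pi_Ix\|^2/k},\qquad B_I=2\rho_I-k\log(\rho_I/k),\qquad o_j=2\alpha(j+1)2^j .
\]
The function assigned to $I$ is
\begin{equation}\label{eq.P}
P_I=\sigma\big(P_{I_0},\ P_{I_1}-o_j,\ \alpha\rho_I\big)+\alpha B_I .
\end{equation}
Writing $P$ for the function at the root, the objective is
\begin{equation}\label{eq.ftree}
f(x)=P(x)+\frac{\|x\|^2}{16T^2}.
\end{equation}

\subsection{Properties of the tree}

\begin{lemma}\label{lem.basic}
Let $I$ have height $j$. Then $P_I$ is convex and $C^\infty$, depends only on $\Pi_Ix$, and satisfies $\|\nabla P_I\|\le2$ and $P_I(0)\le8\alpha2^j$. For every leaf $i$ in the subtree of $I$,
\begin{equation}\label{eq.Plow}
P_I(x)\ge-u_i^Tx-4\alpha j2^j .
\end{equation}
If $j\ge1$, then \eqref{eq.Plow} remains true with $\alpha\rho_I(x)$ added on the right, and
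\begin{equation}\label{eq.guard}
P_I\le\max\{P_{I_0},P_{I_1}\}+4\alpha\rho_I,\qquad Q_{B_I}(x,d)\ge\frac{\|\Pi_Id\|^2}{\rho_I(x)^2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $\rho=\rho_I\ge k$ is convex and $1$-Lipschitz. Let dots denote derivatives along $d$. Differentiating $\rho^2$ twice gives $\rho\ddot\rho+\dot\rho^2=\|\Pi_Id\|^2/k$. Since $2-k/\rho\ge k/\rho$,
\[
Q_{B_I}(x,d)=\Big(2-\frac k\rho\Big)\ddot\rho+\frac k{\rho^2}\dot\rho^2\ge\frac k{\rho^2}(\rho\ddot\rho+\dot\rho^2)=\frac{\|\Pi_Id\|^2}{\rho^2}.
\]
Convexity of $P_I$ now follows by induction. By \eqref{eq.sigma}, the bound on $\|\nabla P_I\|$ grows by at most $4\alpha$ per level, starting from $1$. Since $\rho_I\le B_I\le2\rho_I$,
\[
\max\{P_{I_0},P_{I_1}-o_j\}+\alpha\rho_I\le P_I\le\max\{P_{I_0},P_{I_1}\}+4\alpha\rho_I .
\]
The remaining claims follow by induction, using $\rho_I(0)=2^j$ and $o_1+\dots+o_j=4\alpha j2^j$.
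\end{proof}

To verify \eqref{eq.global} we need two elementary lemmas, proved in Appendix \ref{app.tree}. Write $\Delta_h(x,d)=\nabla h(x+d)-\nabla h(x)$.

\begin{lemma}\label{lem.scale}
On an open convex set, let $r$ be positive and $1$-Lipschitz, and let $h\in C^3$ satisfy $\|D^ih\|\le Kr^{1-i}$ for $i=1,2,3$. If $x$ and $x+d$ lie in the set and $\eta=\|d\|/r(x)$, then $\|\Delta_h(x,d)\|\le4K\eta$ and $\|E_h(x,d)\|\le10K\eta^2$.
\end{lemma}

\begin{lemma}\label{lem.bounded}
If $h$ satisfies \eqref{eq.global} and $\|\nabla h\|\le2$, then $\|\Delta_h(x,d)\|\le5\sqrt{\beta Q_h(x,d)}$.
\end{lemma}

Lemma \ref{lem.scale} applies with an absolute $K$ to $\sigma$, with $r$ its third argument. This follows from \eqref{eq.sigma}, because $\psi''$ is supported in $[1,2]$. It also applies with an absolute $K$ to $\rho_I$ and $B_I$, with $r=\rho_I$. Indeed, $\rho_I\ge k$ is the Euclidean norm composed with an affine contraction.

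\begin{lemma}\label{lem.global}
The function $P$ satisfies \eqref{eq.global} with $\beta=CJ^4$.
\end{lemma}
\begin{proof}
Suppose the functions at both children of $I$ satisfy \eqref{eq.global} with a constant $\beta'$. Fix $x$ and $d$. We may assume $d\in S_I$, and we omit the arguments $(x,d)$. Put $\eta=\|d\|/\rho_I(x)$ and
\[
F=(F_1,F_2,F_3)=(P_{I_0},\,P_{I_1}-o_j,\,\alpha\rho_I),\qquad v=F(x+d)-F(x).
\]
Let $A$ and $A_+$ be the Jacobians of $F$ at $x$ and $x+d$. Their norms are at most $3$, and $\|v\|\le3\|d\|$. Evaluate $z$, $(\sigma_1,\sigma_2,\sigma_3)=\nabla\sigma$ and $\Sigma=\nabla^2\sigma$ at $F(x)$, and set $\bar Q=\sigma_1Q_{F_1}+\sigma_2Q_{F_2}$.

The chain rule gives $\nabla^2P_I=\sum_i\sigma_i\nabla^2F_i+A^T\Sigma A+\alpha\nabla^2B_I$. With \eqref{eq.guard} this yields
\begin{equation}\label{eq.Q}
Q_{P_I}\ge\bar Q+\alpha\eta^2 .
\end{equation}
It also yields the identity
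\begin{equation}\label{eq.E}
E_{P_I}=\sum_{i=1}^3\sigma_iE_{F_i}+\alpha E_{B_I}+A_+^TE_\sigma(F(x),v)+(A_+-A)^T\Sigma v+A^T\Sigma(v-Ad).
\end{equation}
By the hypothesis on the children and Lemma \ref{lem.scale}, the sum over $i$ and the next two terms have total norm at most $\beta'\bar Q+C\eta^2/\alpha^2$.

For the last two terms, convexity of $F_i$ gives $0\le(v-Ad)_i\le\|\Delta_{F_i}\|\|d\|$. Moreover $\|\Sigma\|\le C\psi''(z)/(\alpha\rho_I(x))$. These two terms therefore have norm at most
\[
\frac{C\eta}\alpha\,\psi''(z)\big(\|\Delta_{F_1}\|+\|\Delta_{F_2}\|+\|\Delta_{F_3}\|\big).
\]
A nonnegative function $\varphi$ on $\real$ with $|\varphi''|\le C$ satisfies $\varphi'^2\le2C\varphi$. Applying this to $1-\psi'$ and to $\psi'$ gives $\psi''(z)\le C\sqrt{\sigma_i}$ for $i=1,2$. By Lemma \ref{lem.bounded},
\[
\psi''(z)(\|\Delta_{F_1}\|+\|\Delta_{F_2}\|)\le C\sqrt{\beta'\bar Q}.
\]
Lemma \ref{lem.scale} gives $\|\Delta_{F_3}\|\le C\alpha\eta$. Combining these bounds with the AM--GM inequality,
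\[
\|E_{P_I}\|\le\beta'\bar Q+\frac{C\eta}\alpha\sqrt{\beta'\bar Q}+\frac{C\eta^2}{\alpha^2}\le(1+\alpha)\beta'\bar Q+\frac{C_1\eta^2}{\alpha^3}
\]
for an absolute constant $C_1$. By \eqref{eq.Q}, the function $P_I$ satisfies \eqref{eq.global} with constant $\max\{(1+\alpha)\beta',C_1\alpha^{-4}\}$.

The functions at the leaves are linear. By induction, the constant $(1+\alpha)^jC_1\alpha^{-4}$ is valid at height $j$, and $(1+\alpha)^J\le2$.
\end{proof}

\begin{lemma}\label{lem.treevalues}
The function \eqref{eq.ftree} satisfies $f(0)\le T/2$ and $f^*\le-T$, and its minimizer has norm at most $16T^{3/2}$.
\end{lemma}
\begin{proof}
Lemma \ref{lem.basic} gives $f(0)\le8\alpha T\le T/2$. Let $\bar x=4T\sum_iu_i$. The $u_i$ are orthonormal, and those outside the subtree of $I$ are orthogonal to $S_I$. Hence $\rho_I(\bar x)=\sqrt{k^2+16T^2}\le8T$ at every internal node. By \eqref{eq.guard}, $P(\bar x)\le-4T+32\alpha JT=-2T$, so $f(\bar x)\le-T$.

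Averaging \eqref{eq.Plow} over the leaves gives $P(x)\ge-\|x\|/\sqrt T-T/4$. The minimizer $x^*$ therefore satisfies $\|x^*\|^2/(16T^2)\le\|x^*\|/\sqrt T$.
\end{proof}

\subsection{Complexity analysis}

It remains to show that each call uncovers at most one new leaf.

\begin{lemma}\label{lem.hide}
For every randomized algorithm run on \eqref{eq.ftree}, with probability at least $9/10$ we have $f(x^i)\ge-T/4$ for $i=1,\dots,T$.
\end{lemma}
\begin{proof}
Define $f^i$ as follows. At each node $I$ whose left subtree contains leaf $i$, replace the term $\sigma(a,b,r)$ in \eqref{eq.P} by $a+2r$. Then $f^i$ depends only on the nodes up to leaf $i$ in preorder. The simulated point $\tilde x^i$ is therefore determined by the seed and the nodes up to leaf $i-1$.

Let $K$ be a node that comes after leaf $i-1$ in preorder, or any node other than the root if $i=1$. Let $K'$ be its parent. Condition on the seed and on all nodes before $K$. This fixes $\tilde x^i$ and $S_{K'}$. The space $S_K$ is uniform within a subspace of $S_{K'}$ whose dimension is at least $q-1$ times its own. So the conditional mean of $\|\Pi_K\tilde x^i\|^2$ is at most $\|\Pi_{K'}\tilde x^i\|^2/(q-1)$. By Markov's inequality,
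\begin{equation}\label{eq.small}
\|\Pi_K\tilde x^i\|\le\theta\,\|\Pi_{K'}\tilde x^i\|
\end{equation}
fails with probability at most $1/(20T^2)$. There are fewer than $2T^2$ pairs $(i,K)$. Thus, with probability at least $9/10$, \eqref{eq.small} holds for all of them. Assume that it does.

Let $x=\tilde x^i$, and let $I$ be a node of height $j$ whose left subtree contains leaf $i$. Inequality \eqref{eq.small} applies to leaf $i$ and to $I_1$, so $|u_i^Tx|$ and $\|\Pi_{I_1}x\|$ are at most $\theta\|\Pi_Ix\|$. By Lemma \ref{lem.basic},
\[
P_{I_1}(x)\le4\alpha2^j+2\|\Pi_{I_1}x\|,\qquad P_{I_0}(x)\ge-u_i^Tx-2\alpha(j-1)2^j .
\]
The constant terms add up to $o_j$, and so
\[
P_{I_1}(x)-o_j-P_{I_0}(x)\le3\theta\|\Pi_Ix\|<\alpha\rho_I(x).
\]
The strict inequality persists near $x$, and there $\sigma(a,b,r)=a+2r$ at the node $I$. Moving up the path from leaf $i$ to the root, we conclude that $f=f^i$ near $x$. The simulated points are therefore the true points.

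Finally, Lemma \ref{lem.basic} at the root gives $f(x)\ge-u_i^Tx-T/4+\alpha\|x\|/\sqrt T$. This is at least $-T/4$, because $|u_i^Tx|\le\theta\|x\|$.
\end{proof}

\begin{theorem}\label{thm.global}
There are absolute constants $c,\kappa_0>0$ with the following property. Whenever $\kappa=\beta R\ge\kappa_0$, there are a dimension $n=\kappa^{O(\log\kappa)}$ and a random $C^\infty$ function on $\real^n$ that is globally $\beta$-concordant Lipschitz and has a minimizer of norm at most $R$. For every randomized algorithm run on this function, with probability at least $9/10$, its first $c\,\kappa^{2/3}/\log^{8/3}\kappa$ points all satisfy \eqref{eq.poor}.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem.calculus}, \ref{lem.global} and \ref{lem.treevalues}, the function \eqref{eq.ftree} has constant $\beta_0=CJ^4\ge1$ and a minimizer of norm at most $R_0=16T^{3/2}$. Take the largest $J$ with $\beta_0R_0\le\kappa$. Then $c\kappa^{2/3}/\log^{8/3}\kappa\le T\le\kappa^{2/3}$. By scaling, it suffices to treat \eqref{eq.ftree}.

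On the event of Lemma \ref{lem.hide}, the bounds $f^*\le-T$ and $f(0)\le T/2$ give
\[
f(x^i)-f^*\ge-T/4-f^*\ge\tfrac12(T/2-f^*)\ge\tfrac12(f(0)-f^*).
\]
The last quantity is positive, since $f(0)\ge-T/4$ by \eqref{eq.Plow}. The function $f$ is strongly convex with parameter $1/(8T^2)$, and $f(x^i)-f^*\ge3T/4$. So $\|\nabla f(x^i)\|^2\ge3/(16T)$, while $\|\nabla f(0)\|\le2$. The ratio of the two gradient norms is at least $1/(5\sqrt T)$, which exceeds $\kappa^{-1/2}$ for large $\kappa$.
\end{proof}

\begin{remark}
In Theorems \ref{thm.uniform} and \ref{thm.global}, the true and the simulated function agree on a neighborhood of each query. Both bounds therefore remain valid if the oracle returns derivatives of all orders.
\end{remark}

\section{Conclusions}

In the second-order oracle model with unrestricted dimension, the factor $\kappa$ of the homotopy HSODM can be lowered to $\kappa^{2/3}$ and no further, up to logarithms, whatever the radius in \eqref{eq.cl}. Under the uniform condition, which covers the examples of \cite{hsodf}, the optimal exponent is $3/7$. The lower bounds apply to every choice of GHMs built from the oracle's answers.

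They concern each class as a whole, and subclasses can be easier, as the exponent $2/7$ in \cite{ass} shows. We have not determined the sharp dependence on $\epsilon$, nor whether the logarithm in Theorem \ref{thm.global} can be removed.

\appendix

\section{Proofs in Section \ref{sec.upper}}\label{app.upper}

\begin{proof}[Proof of Lemma \ref{lem.center}]
After a linear change of variables we may assume $G=I$. Let $\nu=\Gamma/D^2$ and $\tilde F=F+\frac\nu2\|\cdot-x\|^2$. The minimizer $\tilde x$ of $\tilde F$ satisfies $\|x-\tilde x\|\le D$, because $\tilde F(\tilde x)\le\tilde F(x_F)$.

From a point within distance $s$ of $\tilde x$, apply Theorem \ref{thm.kg} to $\tilde F$ with $\varepsilon=\nu s^2/8$. By strong convexity, this gives a point within distance $s/2$, at cost $O(1+(Ls/\nu)^{2/7})$. Start from $x$ with $s=D$ and repeat while $s>\nu/L$. The total cost is $O((LD/\nu)^{2/7})=O((LD^3/\Gamma)^{2/7})$, and at the end $s\le\min\{D,\nu/L\}$. One more run, of cost $O(1)$, gives $y'$ with $\tilde F(y')-\tilde F^*\le Ls^3/3$.

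Now take the cubic-regularized Newton step \cite{np}, that is, $y=y'+d$ with
\[
\big(\nabla^2\tilde F(y')+\tfrac L2\|d\|I\big)d=-\nabla\tilde F(y').
\]
Taylor's formula and convexity give $\tilde F(y)\le\tilde F(y')-L\|d\|^3/3$ and $\|\nabla\tilde F(y)\|\le L\|d\|^2$. Hence $\|d\|\le s$ and $\|\nabla\tilde F(y)\|\le\nu D$. With $t=\|y-x_F\|$,
\[
\nabla F(y)^T(y-x_F)=\big(\nabla\tilde F(y)+\nu(x-x_F)\big)^T(y-x_F)-\nu t^2\le2\nu Dt-\nu t^2\le\nu D^2=\Gamma .\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec.chain}}

\subsection{Proof of Lemma \ref{lem.link}}\label{app.link}

\begin{proof}
The definition of $w$ gives $0\le w''\le1$, $|w'''|\le C/\gamma$ and $|w'|\le2\gamma$. It also gives $|w'(t)|\ge\gamma$ for $|t|\ge\gamma$. Since $w$ is even and $(2w-w'^2)'=2w'(1-w'')\ge0$ on $[0,\infty)$, we have $w'^2\le2w$. The definition of $\Phi$ gives
\[
0\le\Phi'\le\min\{2\sqrt\xi,3\delta\},\qquad0\le\Phi''\le\xi^{-1/2},\qquad\xi\Phi''\le2\delta,\qquad|\Phi'''|\le C\xi^{-3/2}.
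\]
On $[2,\delta^2]$ we have $\Phi''=\xi^{-1/2}$, so $1+\Phi'\ge1+2\sqrt\xi-2\sqrt2\ge\sqrt{\xi/2}$ there. By monotonicity,
\begin{equation}\label{eq.Phi}
1+\Phi'(\xi)\ge\min\{\sqrt\xi,\delta\}/\sqrt2\qquad(\xi\ge2).
\end{equation}
Now let $\xi=\frac12s^2+w(t)/\delta$ and $e(v)^2=a^2+b^2/\delta$. Write $\pi=D\xi[v]=sa+w'b/\delta$ and $\pi'=D\xi[v']$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.xi}
|\pi|\le\sqrt{2\xi}\,e(v),\qquad|\pi'|\le\sqrt{2\xi}\,e(v'),\qquad|D^2\xi[v,v']|\le e(v)e(v').
\end{equation}

(a) We have
\[
D^2\ell[v,v]=(1+\Phi')a^2+(1+\Phi'/\delta)w''b^2+\Phi''\pi^2 ,
\]
which lies between $a^2$ and $C\delta\|v\|^2$. For the product bound we distinguish three cases.

If $|t|\le\gamma$, then $D^2\ell[v,v]\ge a^2+b^2\ge2|ab|$.

If $\xi\ge\delta^2$, then \eqref{eq.Phi} gives $D^2\ell[v,v]+\lambda b^2\ge\delta a^2/\sqrt2+\lambda b^2\ge\sqrt{\delta\lambda}\,|ab|=|ab|/m$.

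Otherwise $|w'|/\delta\ge1/m$ and $2\le\gamma^2/(2\delta)\le\xi\le\delta^2$. Then $D^2\ell[v,v]\ge\sqrt{\xi/2}\,a^2+\pi^2/\sqrt\xi$ and $|b|/m\le|\pi|+\sqrt{2\xi}\,|a|$. Therefore
\[
\frac{|ab|}m\le|a\pi|+\sqrt{2\xi}\,a^2\le\frac{\pi^2}{\sqrt\xi}+\Big(\frac14+\sqrt2\Big)\sqrt\xi\,a^2\le3D^2\ell[v,v].
\]

(b) With $v'=(a',b')$,
\[
D^3\ell[v,v,v']=(1+\Phi'/\delta)w'''b^2b'+\Phi'''\pi^2\pi'+\Phi''\big(\pi'D^2\xi[v,v]+2\pi D^2\xi[v,v']\big).
\]
By \eqref{eq.xi}, its absolute value is at most $Cb^2|b'|/\gamma+Ce(v)^2e(v')$. The claim follows because $1\le\gamma\le\delta$.

(c) We have $\ell(s,t)\ge\frac12s^2+\Phi(s^2/2)\ge0$. For $s\ge\sqrt2\delta$, the middle expression has derivative at least $\delta^2$, by \eqref{eq.Phi}. This proves the lower bound. If $|s|,|t|\le1$, then $w(t)=t^2/2$ and $\xi\le1$, so $\Phi(\xi)=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.embed}}\label{app.embed}

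\begin{proof}
Let $\mathcal E_U(d)=\mathcal E(U^Td)+\lambda\|d\|^2$, so that $\mathcal E_U(d)\le6\|d\|^2$.

\emph{Third derivative.} We have $h(0)=0$, $\|\nabla h(0)\|=\delta^2$ and $\|\nabla^2h\|\le C\delta$. So on the support of the cutoff, the $i$-th derivative of $h(U^Tx)$ is $O(\delta D^{2-i})$ for $i=0,1,2$. The $i$-th derivative of the cutoff is $O(D^{-i})$. Hence the middle term of \eqref{eq.fU} has Hessian $O(\delta)$. Its third derivative is the cutoff times that of $g(U^Tx)$, up to an error of norm $O(\delta/D)\le C\lambda$.

The last term of \eqref{eq.fU} is convex and is quadratic for $\|x\|\ge D$. By rescaling $x$, its third derivative is $O(\lambda)$. Lemma \ref{lem.chain} and Taylor's formula now give
\[
\|E_{f_U}(x,d)\|\le C\,\mathcal E_U(d)\qquad\text{for all }x,d .
\]

\emph{Curvature.} For $\|x\|\le D$,
\begin{equation}\label{eq.inside}
f_U(x)=g(U^Tx)+\frac{4+\lambda}2\|x-UU^Tx\|^2+\lambda D^3\psi(4\|x\|^2/D^2).
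\end{equation}
There Lemma \ref{lem.chain} gives $\nabla^2f_U\succeq\lambda I$ and $Q_{f_U}(x,d)\ge\mathcal E_U(d)/14$. For $\|x\|\ge D$, the last term of \eqref{eq.fU} has Hessian $8\lambda DI=32m^7I$. For large $m$ this dominates the Hessian of the middle term, which is $O(m^5)$. So $\nabla^2f_U\succeq4I$ there, and the same two bounds hold. This proves strong convexity and \eqref{eq.uniform}.

\emph{Values.} By \eqref{eq.inside}, $f_U(x)\ge g(U^Tx)$ on the ball of radius $D$. Equality holds at $Uy^*$, since $\|y^*\|\le D/2$. On the sphere of radius $D$, \eqref{eq.inside} and \eqref{eq.glow} give $f_U\ge\frac\lambda2D^2-2T\delta^3=6m^{21}>0$. Since $f_U$ is convex and $f_U(0)=0$, it stays positive outside the ball.
\end{proof}

\section{Proofs in Section \ref{sec.tree}}\label{app.tree}

\begin{proof}[Proof of Lemma \ref{lem.scale}]
If $\eta\le1/2$, then $r\ge r(x)/2$ on the segment from $x$ to $x+d$. Taylor's formula gives $\|\Delta_h\|\le2K\eta$ and $\|E_h\|\le2K\eta^2$. If $\eta>1/2$, then $\|\Delta_h\|\le2K\le4K\eta$, and so $\|E_h\|\le\|\Delta_h\|+K\eta\le5K\eta\le10K\eta^2$.
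\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.bounded}]
Let $\Lambda$ be the largest eigenvalue of $\nabla^2h(x)$. Apply \eqref{eq.global} to a corresponding eigenvector of length $1/(2\beta)$. This gives $\Lambda/(2\beta)-4\le\Lambda/(4\beta)$, so $\Lambda\le16\beta$. For any $d$, with $Q=Q_h(x,d)$, we obtain
\[
\|\Delta_h\|\le\|\nabla^2h(x)d\|+\beta Q\le4\sqrt{\beta Q}+\beta Q .
\]
This proves the claim if $\beta Q\le1$. Otherwise it follows from $\|\Delta_h\|\le4$.
\end{proof}

\end{document}
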